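# Counting Universal Quantifiers in the Bernays-Schönfinkel-Ramsey Fragment of Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entailments between existential assertions of Separation Logic (SL) reduce to the unsatisfiability of $\exists^*\forall^*$ sentences. For uninterpreted locations and $k$ record fields, Reynolds, Iosif and Serban claimed that satisfiability of such sentences is PSPACE-complete. Echenim, Iosif and Peltier later proved it undecidable for $k\ge2$. We determine how much of the claim survives when the number $n$ of universal variables is fixed, with no restriction on existential variables or on the magic wand. For $k\geq2$, the problem is PSPACE-complete if $n\le\max(k,4)$ and NEXPTIME-hard otherwise. In the second case it is undecidable, except possibly for four pairs $(k,n)$ that we leave open. In particular, for $k\ge5$ it is decidable exactly when $n\le k$. We also prove PSPACE-completeness for unbounded $n$, provided that no points-to atom made of $k+1$ distinct universal variables occurs negatively outside the antecedents of magic wands. For $k\ge3$, one such occurrence suffices for undecidability. The results hold both for finite and for countably infinite sets of locations.

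## 1 Introduction

Separation Logic describes the heaps of programs that allocate memory dynamically. A verifier based on it has to decide entailments $\exists\mathbf x\,.\,\phi\models\exists\mathbf y\,.\,\psi$ with $\phi,\psi$ quantifier-free. Such an entailment fails exactly when $\exists\mathbf x\forall\mathbf y\,.\,\phi\wedge\neg\psi$ has a model. Sentences with this prefix form the Bernays-Schönfinkel-Ramsey (BSR) fragment of SL.

As an example, the following sentence says that a heap with two record fields has no dangling pointers:
$$\forall x\forall y\forall z\,.\;x\hookrightarrow(y,z)\Rightarrow\mathsf{alloc}(y)\wedge\mathsf{alloc}(z).$$
Here $x\hookrightarrow(y,z)$ gives the content of the cell at $x$, and $\mathsf{alloc}$ is defined with the magic wand. Unlike a universal relational sentence, this one is not preserved when cells are deleted. To shrink a model, one must redirect the pointers to the deleted cells in a way that the universal variables cannot detect.

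The goal of this paper is to find out when this is possible. Write $\mathrm{BSR}(k,n)$ for the sentences with $k$ record fields, any number of existential variables and at most $n$ universal ones. Our contributions are the following.

1. We classify $\mathrm{BSR}(k,n)$ for $k\ge2$ as in the table below (Theorem 5). Unless PSPACE = NEXPTIME, this identifies all such classes that lie in PSPACE.
2. We prove a small model property and PSPACE-completeness for *tame* sentences (Theorem 1). These may have any number of universal variables and arbitrarily nested magic wands. They include all sentences in which each points-to atom mentions an existential variable.

| record fields | PSPACE-complete | NEXPTIME-hard, decidability open | undecidable |
|---|---|---|---|
| $k=2$ | $n\le4$ | $n=5,6$ | $n\ge7$ |
| $k=3,4$ | $n\le4$ | $n=5$ | $n\ge6$ |
| $k\ge5$ | $n\le k$ | none | $n\ge k+1$ |

**Related Work.** Calcagno, Yang and O'Hearn [3] showed that quantifier-free SL is PSPACE-complete and that first-order SL with two fields is undecidable. With one field and quantifiers allowed under separating connectives, the logic is undecidable [2], already with two quantified variables [4]. With one quantified variable it is PSPACE-complete [5].

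Reynolds, Iosif and Serban [11, Theorems 1 and 2] stated that the whole BSR fragment is PSPACE-complete for every $k$. Echenim, Iosif and Peltier [6, 8] refuted this by proving undecidability for $k\ge2$, and they confirmed it for $k=1$ [7]. For $k\geq 2$ they recovered PSPACE by forbidding universal variables under positive magic wands (for infinite universes) or by forbidding positive wands altogether (for finite ones) [6]. The example above violates both restrictions, but belongs to $\mathrm{BSR}(2,3)$. We know of no earlier result that locates the boundary in terms of $n$.

Several tools are borrowed. Lemma 1 is a one-sided variant of the heap equivalences of [3, 13] and the test formulae of [6]. Universally quantified $\mathsf{alloc}$ was identified as the source of undecidability in [6]. Theorem 2 ends with the usual dynamic programming along a path decomposition. Theorem 3 uses the idea of Tobies [12] of defining an exponential torus by injective successors and one unique point.

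## 2 Preliminaries

Fix $k\ge1$. A *term* is a variable or a constant. Quantifier-free formulae are given by
$$\varphi::=\top\mid t\approx u\mid\mathsf{emp}\mid t\mapsto(u_1,\dots,u_k)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi*\varphi\mid\varphi\mathrel{-\!\!*}\varphi,$$
and $|\varphi|$ is the number of symbols of $\varphi$.

A *structure* $\mathcal H=(U,\nu,h)$ consists of a nonempty countable set $U$ of *locations*, an interpretation $\nu$ of terms in $U$, and a *heap* $h$, which is a finite partial map from $U$ to $U^k$. A location is *allocated* if it belongs to $\mathrm{dom}(h)$, and *free* otherwise. The *content* of an allocated location $\ell$ is $h(\ell)$. The spatial constructs have the following meaning.

- $\mathsf{emp}$ holds if $h$ is empty.
- $t\mapsto\mathbf u$ holds if $h=\{(\nu(t),\nu(\mathbf u))\}$.
- $\varphi_1*\varphi_2$ holds if $h=h_1\uplus h_2$ with each $h_i$ satisfying $\varphi_i$.
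- $\varphi_1\mathrel{-\!\!*}\varphi_2$ holds if $h\uplus h_1$ satisfies $\varphi_2$ for every heap $h_1$ that is disjoint from $h$ and satisfies $\varphi_1$.

We abbreviate $t\mapsto\mathbf u*\top$ by $t\hookrightarrow\mathbf u$, and $t\mapsto(t,\dots,t)\mathrel{-\!\!*}\bot$ by $\mathsf{alloc}(t)$.

**The Bernays-Schönfinkel-Ramsey Fragment of SL.** We treat existential variables as constants. Thus a *sentence* has the form $\Phi=\forall y_1\dots\forall y_n\,.\,\varphi$, where $\varphi$ is quantifier-free and has $m$ constants. One may ask for a model with $U$ finite, with $U$ infinite, or with no constraint on $U$. Each theorem below holds for all three problems.

In [11], $t\mapsto\mathbf u$ also requires $t\not\approx\mathsf{nil}$. Our upper bounds transfer to that semantics by adding this conjunct to each points-to atom. The lower bounds transfer by adding it to each $\mathsf{alloc}(t)$: our reductions then ignore the cell at $\mathsf{nil}$, which can be an extra unused location.

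Let $C\subseteq U$ be the set of values of the constants. The *successors* of a location $\ell$ are the entries of its content that lie outside $C\cup\{\ell\}$. They form the set $\mathrm{out}(\ell)$, which is empty if $\ell$ is free. The *degree* of $\ell$ is $|\mathrm{out}(\ell)|$. We put $N(\ell)=\{\ell\}\cup\mathrm{out}(\ell)$ and extend $\mathrm{out}$ to sets. A location is *isolated* if it is free, lies outside $C$ and occurs in no content.

Let $X\subseteq U\setminus C$. An allocated $\ell\in X\cup C$ is *visible* in $X$ if $\mathrm{out}(\ell)\subseteq X$, and *hidden* otherwise. The *view* of $X$ records which members of $X\cup C$ are free, hidden or visible, together with the contents of the visible ones. Views are identified up to bijections that respect the constants.

## 3 Decidability and Complexity Results

Sections 3.1 and 3.2 prove the upper bounds, and Sections 3.3 and 3.4 the lower bounds.

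### 3.1 Small Model Property

A cell whose address and $k$ entries are distinct locations outside $C$ can only match an atom made of $k+1$ distinct variables. We use such cells to replace those that point to deleted locations.

**Definition 1.** An occurrence of a points-to atom is *exposed* if it is not inside the left argument of a magic wand. An exposed occurrence is *negative* if it is under an odd number of negations, and *positive* otherwise. A sentence is *tame* if no exposed negative atom consists of $k+1$ distinct universal variables.

Every sentence with $n\le k$ is tame.

Write $p\equiv_rp'$ for $\min(p,r)=\min(p',r)$. Given a finite set $T$ of terms, a location is *anonymous* if it is not the value of a term in $T$.

**Lemma 1.** *Let $\varphi$ be quantifier-free with terms in $T$. Let $\mathcal H,\mathcal H'$ be both finite or both infinite, with $a,a'$ allocated and $f,f'$ free anonymous locations, respectively. Suppose that:*

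1. *the same equalities between terms of $T$ hold in both, and the same terms of $T$ are allocated;*
2. *$a\equiv_{|\varphi|}a'$ and $f\equiv_{|\varphi|}f'$, and both $a+f$ and $a'+f'$ are at least $3|\varphi|$;*
3. *for each exposed positive atom $t\mapsto\mathbf u$, if $t\hookrightarrow\mathbf u$ holds in $\mathcal H$ then it holds in $\mathcal H'$, and for each exposed negative atom the converse implication holds.*

*Then $\mathcal H\models\varphi$ implies $\mathcal H'\models\varphi$.*

*Proof.* We first record how to split the counts.

**Fact 1.** *Let $r=r_1+r_2$, $p\equiv_rp'$ and $q\equiv_rq'$, with $p,p'$ finite and $p+q,\,p'+q'\ge3r$. For every decomposition $p=p_1+p_2$ there is a decomposition $p'=p_1'+p_2'$ with $p_i\equiv_{r_i}p_i'$ and $p_{3-i}+q\equiv_{r_i}p_{3-i}'+q'$ for $i=1,2$.*

Whenever $p\equiv_{s_1+s_2}p'$, we can arrange $p_i\equiv_{s_i}p_i'$. If $p=p'$, copy the decomposition. Otherwise copy a part $p_i<s_i$ if there is one, and take $p_1'=s_1$ if there is none. Now if $q\ge r$, apply this with $s_i=r_i$. If $q<r$, then $q=q'$ and $p,p'>2r$, so we can apply it with $s_1=s_2=r$. This proves the fact.

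We proceed by induction on $\varphi$. The atom $\mathsf{emp}$ says that $a=0$ and no term is allocated. The atom $t\mapsto\mathbf u$ says that $t\hookrightarrow\mathbf u$ holds, $a=0$, and every allocated term equals $t$. So the atomic cases follow. Conjunction is immediate, and negation exchanges the two structures. In the remaining cases, let $r_i=|\varphi_i|$.

For $\varphi_1*\varphi_2$, take a splitting of $h$ that witnesses the formula. Split the non-anonymous cells of $h'$ in the same way. Split its anonymous cells by Fact 1 with $(p,q)=(a,f)$. The induction hypothesis applies to both parts.

For $\varphi_1\mathrel{-\!\!*}\varphi_2$, let $h_1'$ be disjoint from $h'$, satisfy $\varphi_1$, and have $e'$ anonymous cells. If the structures are infinite, put $e=e'$. Otherwise apply Fact 1 with $(p,q)=(f',a')$ and $p_1=e'$, and let $e$ be the corresponding part of $f$. Let $h_1$ allocate the same terms as $h_1'$, together with $e$ anonymous locations that are free in $h$. Copy the contents that consist of values of terms, and give all other cells a content with an anonymous entry.

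Now $h_1$ and $h_1'$ agree on all formulae $t\hookrightarrow\mathbf u$, so $h_1$ satisfies $\varphi_1$ by induction. Hence $h\uplus h_1$ satisfies $\varphi_2$. By induction again, so does $h'\uplus h_1'$. ∎

Given $\Phi$, put $M=3|\varphi|+n+k+7$. A structure is *large* if $|U\setminus C|\ge M$. Its *profile* states whether $U$ is finite, and gives the numbers of allocated and of free locations outside $C$, both capped at $M$.

**Lemma 2.** *In a large structure, let $|X|\le n$ and assign $y_1,\dots,y_n$ values in $X\cup C$. The truth of $\varphi$ depends only on the profile, the view of $X$ and the assignment. It can be computed from these in polynomial space.*

*Proof.* The first claim follows from Lemma 1. We may therefore evaluate $\varphi$ in any structure with the given data. Choose one that has at most $M$ allocated locations outside $C$ and, if finite, at most $M$ free ones. Evaluate $\varphi$ by recursion.

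In the finite case, all heaps have polynomial size. In the infinite case, Lemma 1 shows that a wand need only be tested on extensions with at most $|\varphi|$ anonymous cells. Up to renaming unused locations, these can be enumerated in polynomial space. ∎

Call a view of at most $n$ locations *admissible* for a profile if $\varphi$ holds under all such assignments. A large structure is a model exactly when all its views of at most $n$ locations are admissible for its profile.

**Lemma 3.** *A tame sentence with a finite model has one with at most $(k+1)m+2M$ locations. If it has an infinite model, it has one with at most that many non-isolated locations.*

*Proof.* We may assume that the given model $\mathcal H$ is large. Let $V$ consist of $C\cup\mathrm{out}(C)$, together with $M$ allocated and $M$ free locations outside $C$ (all of a kind, if there are fewer). Then $|V\setminus C|\ge M>k$.

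The universe of $\mathcal H'$ is $V$, plus all isolated locations if $\mathcal H$ is infinite. An allocated $\ell\in V$ keeps its content if $\mathrm{out}(\ell)\subseteq V$. Otherwise $\ell\notin C$, and we redirect $\ell$ to $k$ distinct locations of $V\setminus(C\cup\{\ell\})$.

Take any assignment of the variables in $\mathcal H'$. The two structures have the same profile, so conditions 1 and 2 of Lemma 1 hold. If $t\hookrightarrow\mathbf u$ holds in $\mathcal H$, then this cell was not redirected, so it holds in $\mathcal H'$. If it holds only in $\mathcal H'$, then its terms denote $k+1$ distinct locations outside $C$. They are therefore distinct variables, and by tameness the atom has no exposed negative occurrence. So condition 3 holds too, and $\mathcal H'\models\Phi$. ∎

**Theorem 1.** *Satisfiability of tame sentences is PSPACE-complete, both for each fixed $k$ and when $k$ is given in unary. In particular, satisfiability for $\mathrm{BSR}(k,n)$ is PSPACE-complete if $n\le k$.*

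*Proof.* Guess the structure of Lemma 3 and enumerate the assignments. In the infinite case, $n$ isolated locations suffice for this. Check each assignment by Lemma 2, or by direct recursion if the structure is not large.

Hardness holds for $n=0$, by reduction from quantified Boolean formulae, as in [3]. Take pairwise distinct constants $c_i$. Translate the variable $p_i$ to $\mathsf{alloc}(c_i)$, translate $\forall p_i\,.\,\psi$ to $(\mathsf{emp}\vee c_i\mapsto(c_i,\dots,c_i))\mathrel{-\!\!*}\psi$, and conjoin $\mathsf{emp}$ to the result. ∎

### 3.2 Four Universal Variables

In this section $k\le3$. Four variables can then detect the redirected cells of Lemma 3, so we bound the width of a model instead of its size.

Two locations are *adjacent* if one is a successor of the other. A finite structure has *width* at most $w$ if its locations can be listed so that each initial segment has at most $w$ members adjacent to a later location. This is the pathwidth of the adjacency graph [10].

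**Lemma 4.** *Let $k\le3$. For every finite structure $\mathcal H$ there is a finite structure $\mathcal H'$, of width bounded by a fixed polynomial in $m+M$, such that:*

1. *every view of at most four locations in $\mathcal H'$ occurs in $\mathcal H$;*
2. *$\mathcal H'$ has the profile of $\mathcal H$, and has at least $M$ isolated locations if $\mathcal H$ does.*

*Proof.* We start from a small core and follow pointers from it. At certain branching cells we stop and attach a small heap that has no new views.

**The core.** Give each location outside $C\cup\mathrm{out}(C)$ a *colour*. Three of the colours are "isolated", "free but not isolated" and "has a successor". An allocated location without successors is coloured by its content, with its own address replaced by a marker. There are at most $(m+1)^3+3$ colours. Let $S$ consist of $C\cup\mathrm{out}(C)$ and $M$ locations of each colour (all of them, if there are fewer).

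Each $\mathcal H'$ built below contains $S$ and keeps the allocation status of the locations it retains. Its new locations are copies of locations outside $S$, and it creates no pointer to an isolated location of $S$. This gives property 2.

**Partners.** A *partner* of a location $x$ of degree 3 is a successor $p$ of $x$ with $x\in\mathrm{out}(p)\subseteq N(x)$.

Suppose that some $x\notin S$ of degree 3 has no partner. Retain only the locations reachable from $S\cup N(x)$ in at most two steps. Give the content $h(x)$ to each retained $\ell$ that has lost a successor. Such an $\ell$ is not in $N(x)$ and is not a successor of any member of $C\cup N(x)$.

A view in which no such $\ell$ is visible is unchanged. Any other view of at most four locations is that of $\{\ell\}\cup\mathrm{out}(x)$. It equals the view of $N(x)$ in $\mathcal H$, because no cell visible in $N(x)$ has $x$ as a successor. The new structure has polynomial size, so the lemma holds in this case.

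From now on, every location of degree 3 outside $S$ has a partner, and we fix one for each.

**Forks.** A successor $y$ of $x$ is *tied* to $x$ if $\emptyset\ne\mathrm{out}(y)\setminus S\subseteq N(x)$. In particular, the partner of a location outside $S$ is tied to it. An untied successor $y$ is a *leaf* if $\mathrm{out}(y)\subseteq S$. Otherwise it is *open*, which means that it has a successor outside $S\cup N(x)$.

A *fork* is a location $x$ with two untied successors and with $N(x)\cap S=\emptyset$. Forks $x,x'$ are *disjoint* if $N(x)\cap N(x')=\emptyset$. They have the same *shape* if some bijection $N(x)\to N(x')$, extended by the identity on $S$, sends $x$ to $x'$, sends open successors to open successors, and preserves the content or freeness of all other members of $N(x)$. The number of shapes is polynomial in $|S|$.

Let $d\in\{2,3\}$ be the least degree of a family $x_1,\dots,x_{13}$ of pairwise disjoint forks of one shape, and fix such a family. Put $d=4$ if there is none.

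If $d=3$, the partner $p_i$ of $x_i$ has degree 1 or 3. Indeed, suppose that $\mathrm{out}(p_i)=\{x_i,z\}$. Then $z$ is untied to $p_i$, because it is untied to $x_i$. Also $x_i$ is untied to $p_i$, because its third successor lies outside $S\cup N(p_i)$. So the $p_i$ would be disjoint forks of degree 2 and of one shape, contrary to the choice of $d$.

Take a maximal family of pairwise disjoint forks of degree less than $d$, and let $Z$ be the union of their sets $N(x)$. The family has at most 12 members of each shape, so
$$V_0=S\cup Z\cup\mathrm{out}(S\cup Z)$$
has polynomial size. The *main* successors of $x\notin V_0$ are its untied successors outside $V_0$.

**Fact 2.** *A location $x\notin V_0$ has at most two main successors. If it has two, then its degree is at least $d$.*

The first claim holds because partners are tied. Suppose that $x$ has two main successors. A third successor, if there is one, is the partner. It points to $x\notin V_0$, so it lies outside $S\cup Z$. Thus $N(x)$ avoids $S\cup Z$, and $x$ is a fork disjoint from the maximal family. This proves the fact.

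**Following pointers.** We maintain a set $K$ and some tokens placed on locations outside $K$. A location with a token is a *holder*, and $V$ denotes $K$ together with the holders. Initially $K=V_0$, and each member of $\mathrm{out}(V_0)\setminus V_0$ has two tokens. Let $\tau\le6|V_0|$ be the initial number of tokens.

As long as possible, choose a holder $x$ that has at least two tokens or satisfies $\mathrm{out}(x)\subseteq V$, and do the following.

1. Add $x$ and its tied successors to $K$.
2. If $x$ has one main successor, pass all tokens of $x$ to it. If $x$ has two main successors and at least two tokens, share the tokens between them, giving at least one to each. Otherwise discard the tokens of $x$.
3. Discard all tokens that now lie on $K$.

Each step replaces $V$ by $V\cup\mathrm{out}(x)$ and preserves $\mathrm{out}(K)\subseteq V$. Since $K$ grows, the process stops. From now on $K$ and $V$ denote the final values, and $P=V\setminus K$. Each member of $P$ has exactly one token and has a successor outside $V$.

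**Fact 3.** *If $z\in P$, then $d\le3$ and $z\notin\mathrm{out}(V_0)$. Moreover, every $b\in K$ with $z\in\mathrm{out}(b)$ has degree at least $d$.*

The location $z$ never lost a token, so it was not an initial holder. Hence $z\notin\mathrm{out}(V_0)$. It received its only token when it entered $V$, say from $x$. At that step $\mathrm{out}(x)\not\subseteq V$, so $x$ had at least two tokens. Therefore $x$ has two main successors, and $d\le3$ by Fact 2.

Since $b\notin V_0$, it is equal or tied to some chosen $x'$. Then $z\in N(x')\setminus K$, so $z$ is a main successor of $x'$. If it were the only one, it would have received a token from $x'$, giving $x'=x$, which has two. So $x'$ has two main successors, and Fact 2 settles the case $b=x'$.

Otherwise $b$ is the partner of $x'$, and $x',z\in\mathrm{out}(b)$. If $b$ has degree 3, we are done. If it has degree 2, then both its successors are untied to it, as in the argument for $p_i$ above. Both are then main, and Fact 2 applies to $b$. This proves the fact.

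**Fact 4.** *Let $K_t,V_t$ be the values of $K,V$ at time $t$. At most $|V_0|+O(\tau^2)$ members of $V_t$ are adjacent to $V\setminus V_t$.*

Set aside $V_0$, $\mathrm{out}(P)$ and the holders at time $t$. Any other such member $v$ lies in $K_t$, so $\mathrm{out}(v)\subseteq V_t$. Hence $v$ is a successor of some $u\in K\setminus V_t$. Then $u$ is equal or tied to a chosen $x$, and $u,v\in N(x)$. This $x$ was chosen after time $t$. It suffices to count these $x$.

At most $\tau$ steps discard a token. In any other step, $x$ has a main successor, and every main successor receives a token and lies outside $K_t$. We claim that $x$, its partner or one of its main successors is then a holder at time $t$.

Suppose not. Then $x$ and its main successors lie outside $V_t$. So does its partner, if it has one, because the partner points to $x$. The only remaining member of $N(x)$ is $v$. It is neither main nor in $V_0$, so it is tied to $x$. Thus $v$ has a successor in $N(x)\setminus\{v\}$, contradicting $\mathrm{out}(v)\subseteq V_t$.

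A holder is the partner of at most three locations, and it receives each token at most once. So there are at most $5\tau+\tau^2$ possible $x$, which proves the fact.

If $P=\emptyset$, let $\mathcal H'$ be the restriction of $\mathcal H$ to $V$. Its views are views of $\mathcal H$. Listing $V$ in order of entry gives polynomial width, by Fact 4 and because each step adds at most three locations. Assume now that $P\ne\emptyset$. Then $d\le3$, so $x_1,\dots,x_{13}$ exist.

**Closing the heap.** The *roots* are the members of $P$ and new locations $(z,j,i)\in P\times\{1,2\}\times\mathbb Z_7$. Each root has two *ports*:

- the ports of $z\in P$ are $(z,1,0)$ and $(z,2,0)$;
- the ports of $(z,j,i)$ are $(z,j,i+1)$ and $(z,j,i+3)$.

The sets $\{i,i+1,i+3\}$ are the lines of the Fano plane. So the triples formed by a root and its ports meet pairwise in at most one location.

For each root $u$, make a copy $N'(u)$ of $N(x_1)$. In it, $x_1$ becomes $u$, the open successors become distinct ports of $u$, and the other successors become new locations, *private* to $u$. Give $u$ and its private locations the copied contents, with $S$ fixed pointwise. Copies of free locations are free.

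The structure $\mathcal H'$ consists of $K$, with its old contents, and all roots and private locations. There are at most $60\tau$ new locations. Listing them first, followed by $V$ in order of entry, gives polynomial width.

**Checking the views.** Let $X$ be a set of at most four locations of $\mathcal H'$ outside $C$. We map it to a set with the same view in $\mathcal H$. Distinct roots satisfy $|N'(u)\cup N'(u')|\ge5$, so at most one root is visible in $X$.

*Case 1: no root is visible.* Let $Y$ be $X\cap V$ without those members of $P$ whose private partner lies in $X$. Partition $X\setminus Y$ into groups, putting each root in the same group as its private locations.

Map $Y$ identically. Map each group to its counterpart in some $N(x_i)$ that avoids $Y\cup\mathrm{out}(Y)$, using a different $i$ for each group. This is possible: with $g\ge1$ groups, at most $4(4-g)$ indices are excluded, and $4(4-g)+g\le13$. We check each kind of cell.

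- Let $\ell\in C\cup(Y\cap K)$. In the image it is visible exactly when $\mathrm{out}(\ell)\subseteq Y$. In $X$ it is visible exactly when $\mathrm{out}(\ell)\subseteq X\cap V$. These differ only if $\ell$ points to a member of $P$ whose private partner is in $X$. Then $d=3$ and $|X\cap V|\le3$. So either $\ell\in C$ or $\ell$ has degree at most 2, and both contradict Fact 3.
- A member of $Y\cap P$ is hidden in the image, because in $\mathcal H$ it has a successor outside $V$ and outside the chosen sets $N(x_i)$.
- A root $u$ in a group has a hidden image. Otherwise the group would be all of $N'(u)$, and $u$ would be visible in $X$.
- A private leaf has all its successors in $S$, and $X$ and its image meet $S$ in the same set.
- A private partner of degree 1 is visible, on either side, exactly when its root is in its group. One of degree 3 is hidden on both sides, as its root is.

*Case 2: a root $u$ is visible.* Then $X=N'(u)$, or else $d=2$ and $X=N'(u)\cup\{w\}$ for one further location $w$. We map $N'(u)$ onto some $N(x_i)$. If $w$ is present, we map it to a location $w^*\in S\setminus C$ and choose $i$ so that $N(x_i)$ avoids $\mathrm{out}(w^*)$.

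The ports in $X$ are hidden, and so are the open successors of $x_i$ in the image. The other contents in $N'(u)$ are copies. This settles the case $X=N'(u)$. If $w\in S$, take $w^*=w$. The views agree, since no member of $S$ has a successor in $N'(u)$.

Finally, let $w\notin S$, so that $X\cap S=\emptyset$. Then $w$ is hidden whenever it has a successor. This is clear for roots and private leaves. For $w\in K$, the only alternative is $\mathrm{out}(w)=\{u\}$, which Fact 3 excludes.

Now $w$, or the location of which it is a copy, lies in $U\setminus S$. So $S$ contains $M\ge7$ locations of that colour. Choose one of them as $w^*$, avoiding the at most six successors of the leaves of $x_1$. On both sides, the extra location, the leaves and the constants are then hidden exactly when they have a successor, and otherwise they have matching contents or are free. So the views agree. ∎

**Theorem 2.** *Satisfiability for $\mathrm{BSR}(k,n)$ is PSPACE-complete for every $k$ and every $n\le4$.*

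*Proof.* By Theorem 1, only the upper bound for $k\le3$ and $n=4$ remains. Structures that are not large can be enumerated directly.

Deleting all but $M$ of the isolated locations of an infinite structure changes neither its views of at most four locations nor its capped counts. The same holds when we add isolated locations to a structure that already has $M$ of them. So, by Lemmas 2 and 4, a large model with a given profile exists exactly when some finite structure of polynomial width satisfies the following.

- It has the capped counts of the profile.
- It has at least $M$ isolated locations, if the profile says "infinite".
- All its views of at most four locations are admissible for the profile.

Guess the profile, and generate such a structure one location at a time, starting with $C\cup\mathrm{out}(C)$. Keep this initial set and polynomially many other locations *live*, under reusable names. For each new location, guess whether it is allocated, and guess the pointers between it and the live locations, itself included. Remember which fields of the live locations have been assigned. A location may be *retired* once it is free or has all its fields assigned. Count allocated, free and isolated locations up to $M$.

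The *record* of a set $X$ of at most four generated locations outside $C$ gives their allocation status, the pointers from $X$ into $X\cup C$, and the names of the live members of $X$. It determines the view of $X$. There are polynomially many possible records, and we store the set of those that occur.

A new location $\ell$ is not adjacent to a retired one, so the record of $X\cup\{\ell\}$ can be computed from that of $X$. Retiring a location merely erases its name. Each record is checked for admissibility by Lemma 2. We accept when all fields are assigned and the counts are right. The procedure uses polynomial space, and NPSPACE = PSPACE. ∎

### 3.3 Five Universal Variables

The lower bounds use *simple* sentences, whose matrix is a Boolean combination of formulae $t\approx u$, $t\hookrightarrow\mathbf u$ and $\mathsf{alloc}(t)$. We give them as lists of implicitly quantified axioms. Variables can be reused, so only the largest number of variables in one axiom matters.

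**Lemma 5.** *Let $j<k$. Satisfiability of simple sentences of $\mathrm{BSR}(j,n)$ reduces in polynomial time to satisfiability for $\mathrm{BSR}(k,\max(n,k+1))$.*

*Proof.* Take a new constant $c$. Replace each $t\hookrightarrow\mathbf u$ by $t\hookrightarrow(\mathbf u,c,\dots,c)$, read $\mathsf{alloc}$ with $k$ fields, and add the axiom
$$y_0\hookrightarrow(y_1,\dots,y_k)\Rightarrow\textstyle\bigwedge_{i>j}y_i\approx c.$$
Models of the two sentences correspond by adding or removing the constant fields. ∎

An axiom can require the target of a pointer to be allocated. We also need cells that point *to* a given location, and we obtain them by counting.

**Definition 2.** A *scheme* is a finite set of *sorts*, each with one field (*unary*) or two fields (*binary*). Some fields are assigned a target sort, and the resulting directed graph on the sorts is strongly connected. We write $s\to t$ or $s\to(t_1,t_2)$, with a dash for a field without a target. An *instance* of the scheme is a family of sets $U_s$ of allocated locations, not all empty, such that each field of $s$ with target $t$ maps $U_s$ injectively into $U_t$.

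**Lemma 6.** *In an instance, all these maps are bijections between nonempty finite sets.*

*Proof.* The heap is finite, and $|U_s|\le|U_t|$ along every edge of a strongly connected graph. ∎

To make schemes strongly connected, we use the *supply chain* through sorts $s_1,\dots,s_q$ to a sort $s$. It consists of
$$\mathsf T_{i-1}\to\mathsf G_i,\qquad\mathsf G_i\to(s_i,\mathsf T_i)\quad(1\le i\le q),\qquad\mathsf T_q\to s.$$

A *domino system* is a finite set $D$ with relations $\mathit{Hor},\mathit{Ver}\subseteq D^2$. A tiling of the torus $\mathbb Z_N^2$ assigns members of $D$ to its points so that horizontal and vertical neighbours respect these relations. For some fixed domino system, the following problem is NEXPTIME-hard [12, Corollary 3.3]: given $w\in D^r$, is there a tiling with $N=2^{r+1}$ whose row 0 begins with $w$?

**Theorem 3.** *Satisfiability of simple sentences of $\mathrm{BSR}(2,5)$ is NEXPTIME-hard.*

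*Proof.* Build a Boolean circuit of polynomial size and fan-in two that reads three triples $(i,j,\delta)$, $(i_1,j_1,\delta_1)$ and $(i_2,j_2,\delta_2)$ from $\mathbb Z_N^2\times D$. It accepts when:

- $(i_1,j_1)=(i+1,j)$ and $(\delta,\delta_1)\in\mathit{Hor}$;
- $(i_2,j_2)=(i,j+1)$ and $(\delta,\delta_2)\in\mathit{Ver}$;
- $\delta=w_i$, if $j=0$ and $i<r$.

Include an *origin gate* that tests $i=j=0$. Introduce one *track* for each input bit, with values 0 and 1. Introduce one for each gate, whose values are the rows of its truth table, keeping only the accepting rows for the output gate. Accepting runs are then described by *wire constraints*, each relating two tracks.

The scheme has the sorts
$$\mathsf P\to(\mathsf L,\mathsf T_0),\qquad\mathsf L\to\mathsf Q,\qquad\mathsf Q\to(\mathsf E_1,\mathsf E_2),\qquad\mathsf E_1\to\mathsf P,\qquad\mathsf E_2\to\mathsf P.$$
For each $s\in\{\mathsf P,\mathsf L,\mathsf Q,\mathsf E_1,\mathsf E_2\}$ and each track $\theta$, it also has an *annotation* sort $\mathsf A_{s,\theta}\to s$. Add the supply chain through all annotation sorts to $\mathsf P$. The targets of binary sorts are unary, and no unary sort is the target of two fields of binary sorts.

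Each unary sort $s$ has a set $\Lambda_s$ of constants, its *labels*. An annotation sort has one label for each value of its track, and every other unary sort has one label. Let $\Lambda$ be the set of all labels. Writing $z\in\Lambda$ for a disjunction of equalities, put
$$s(x,y):=\textstyle\bigvee_{\lambda\in\Lambda_s}x\hookrightarrow(y,\lambda),\qquad\mathsf{pair}(x,y,z):=x\hookrightarrow(y,z)\wedge z\notin\Lambda.$$
In the following axioms, $t'$ ranges over unary sorts.

1. The labels are pairwise distinct, and $\mathsf E_1(e,o)$ holds for two further constants $e,o$.
2. $x\hookrightarrow(y,z)\Rightarrow\mathsf{alloc}(y)$ and $\mathsf{pair}(x,y,z)\Rightarrow\mathsf{alloc}(z)$.
3. $\mathsf{pair}(x,y,z)\wedge(y\hookrightarrow(u,v)\vee z\hookrightarrow(u,v))\Rightarrow v\in\Lambda$.
4. For $s\to(t_1,t_2)$ and $t'\ne t_2$: $\neg(\mathsf{pair}(x,y,z)\wedge t_1(y,u)\wedge t'(z,v))$.
5. For $s\to t$ with $t$ unary: $s(x,y)\wedge y\hookrightarrow(u,v)\Rightarrow v\in\Lambda_t$.
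6. For $s\to t\to(t_1,t_2)$ and $t'\ne t_1$: $s(x,y)\wedge y\hookrightarrow(u,v)\Rightarrow v\notin\Lambda\wedge\neg t'(u,z)$.
7. For unary $s$: $s(x,y)\wedge s(x',y)\Rightarrow x\approx x'$.
8. $\mathsf{pair}(x,y,z)\wedge(\mathsf{pair}(x',y,u)\vee\mathsf{pair}(x',u,z))\Rightarrow x\approx x'$.

In a model, for unary $s$, let $U_s$ consist of the cells with second entry in $\Lambda_s$. For $s\to(t_1,t_2)$, let $U_s$ consist of the pairs with first entry in $U_{t_1}$. Axioms 2–6 give the correct targets, and axioms 7 and 8 give injectivity. So this is an instance.

By Lemma 6, each location of the five annotated sorts has exactly one annotation for each track. Moreover, the paths $\mathsf P,\mathsf L,\mathsf Q,\mathsf E_i,\mathsf P$ define permutations $f_1,f_2$ of $U_{\mathsf P}$.

An axiom $\neg(v\hookrightarrow(x,\lambda)\wedge v'\hookrightarrow(x,\lambda'))$ forbids a combination of two track values at one location. An axiom
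$$\neg\big(v\hookrightarrow(x,\lambda)\wedge x\hookrightarrow(y_1,y_2)\wedge v'\hookrightarrow(y_i,\lambda')\big)$$
does the same at the two ends of a field. With such axioms we require that:

- the wire constraints hold at each location of sort $\mathsf P$;
- all tracks are copied from $\mathsf P$ to $\mathsf L$, from $\mathsf L$ to $\mathsf Q$, and from $\mathsf Q$ to $\mathsf E_1$ and $\mathsf E_2$;
- the second triple at $\mathsf E_1$, and the third triple at $\mathsf E_2$, equal the first triple at their respective targets.

Finally add $v\hookrightarrow(x,\lambda)\Rightarrow x\approx o$ for each label $\lambda$ stating that the origin gate outputs 1 at sort $\mathsf P$. The sentence has polynomial size and five variables.

In a model, every $x\in U_{\mathsf P}$ has coordinates and a tile, given by its first triple. The permutations $f_1,f_2$ increment the coordinates, so all coordinates occur. If $x$ has coordinates $(i,j)$, then $f_1^{-i}f_2^{-j}(x)=o$, so $x$ is determined by them. The tiles therefore form the required tiling.

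Conversely, given a tiling, take one copy of $\mathbb Z_N^2$ for each sort and a free location for each label. Let every field preserve the index, except that $\mathsf E_1\to\mathsf P$ and $\mathsf E_2\to\mathsf P$ add $(1,0)$ and $(0,1)$, respectively. Label the annotations by the runs of the circuit. Let $o$ be the origin of $U_{\mathsf P}$ and $e$ its predecessor of sort $\mathsf E_1$. All axioms hold, with any number of additional isolated locations. ∎

### 3.4 Six and Seven Universal Variables

It is undecidable whether a domino system tiles some torus $\mathbb Z_N^2$ [9]; see also [1, Section 3.1]. Suppose that a nonempty finite set has commuting permutations $f,g$, and is labelled by tiles that respect $\mathit{Hor}$ along $f$ and $\mathit{Ver}$ along $g$. Then, for any element $a$, the tiles at $f^ig^j(a)$ give such a tiling. We enforce commutation through a sequence of auxiliary cells, moving one pointer at a time.

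**Theorem 4.** *Satisfiability of simple sentences is undecidable in $\mathrm{BSR}(2,7)$ and in $\mathrm{BSR}(3,6)$.*

*Proof.* The scheme contains $\mathsf A\to\mathsf F$, $\mathsf F\to(\mathsf B,\mathsf T_0)$ and $\mathsf B\to\mathsf A$. For $a\in U_{\mathsf A}$, following first fields leads to $a'\in U_{\mathsf F}$, then to $a''\in U_{\mathsf B}$, and then to $f(a)\in U_{\mathsf A}$.

There are also six binary sorts $\mathsf R_i$. The table gives their targets and their intended contents, where $a$ ranges over $U_{\mathsf A}$ and $b=g(a)$.

| sort | $\mathsf R_0$ | $\mathsf R_1$ | $\mathsf R_2$ | $\mathsf R_3$ | $\mathsf R_4$ | $\mathsf R_5$ |
|---|---|---|---|---|---|---|
| targets | $(\mathsf A,\mathsf A)$ | $(-,\mathsf A)$ | $(\mathsf B,\mathsf A)$ | $(\mathsf A,\mathsf A)$ | $(\mathsf A,-)$ | $(\mathsf A,\mathsf B)$ |
| content | $(a,b)$ | $(a',b)$ | $(a'',b)$ | $(f(a),b)$ | $(f(a),b')$ | $(f(a),b'')$ |

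Add unary sorts $\mathsf L_i\to\mathsf R_i$. For $k=3$, also add $\mathsf O_1\to(\mathsf R_1,-)$ and $\mathsf O_2\to(\mathsf R_4,-)$. Close the scheme with the supply chain through these added sorts to $\mathsf A$.

**Representing the sorts.** The sort $\mathsf A$ has one label for each tile, and $\mathsf A^\delta(x,y)$ denotes the disjunct of $\mathsf A(x,y)$ for the tile $\delta$. Every other sort $s$ has one label $\lambda_s$.

For $k=3$, put $s(x,y):=\bigvee_{\lambda\in\Lambda_s}x\hookrightarrow(y,y,\lambda)$ for unary $s$, and $s(x,y,z):=x\hookrightarrow(y,z,\lambda_s)$ for binary $s$.

For $k=2$, unary sorts are represented as in Theorem 3. Each binary sort $s$ is the target of exactly one field, which belongs to a unary sort $\hat s$. Put $s(x,y,z):=\hat s(e,x)\wedge x\hookrightarrow(y,z)$, with a new universal variable $e$ at each occurrence. These formulae occur only in premises.

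In both cases, $U_s$ is the set of $x$ that satisfy $s(x,\dots)$ for some values of the other variables.

**Common axioms.** The labels are pairwise distinct and free, and $\mathsf A(c,c')$ holds for two further constants. For each field of a sort $s$ with target $t$, we require the following.

- The formula $s(x,\dots)$ implies that the value $y$ of this field is allocated.
- If also $y\hookrightarrow(u_1,\dots,u_k)$, then $t(y,u_1)$ or $t(y,u_1,u_2)$ holds, according to the arity of $t$. We omit this axiom when $k=2$ and $t$ is binary, since then $y\in U_t$ by definition.
- Two members of $U_s$ that agree on this field are equal.

These axioms make the sets $U_s$ an instance. We add
$$\begin{aligned}
\mathsf R_0(t,x,z)\wedge\mathsf R_1(t',y,z)&\Rightarrow\mathsf A(x,y),&&(1)\\
\mathsf R_2(t,x,z)\wedge\mathsf R_3(t',y,z)&\Rightarrow\mathsf B(x,y),&&(2)\\
\mathsf R_3(t,z,x)\wedge\mathsf R_4(t',z,y)&\Rightarrow\mathsf A(x,y),&&(3)\\
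\mathsf R_5(t,z,x)\wedge\mathsf R_0(t',z,y)&\Rightarrow\mathsf B(x,y),&&(4)
\end{aligned}$$
and the tiling constraints
$$\begin{aligned}
\mathsf A^\delta(x,y)\wedge\mathsf F(y,z,u)\wedge\mathsf B(z,v)\wedge\mathsf A^{\delta'}(v,w)&\Rightarrow\bot&&\text{for }(\delta,\delta')\notin\mathit{Hor},\\
\mathsf R_0(t,x,y)\wedge\mathsf A^\delta(x,u)\wedge\mathsf A^{\delta'}(y,v)&\Rightarrow\bot&&\text{for }(\delta,\delta')\notin\mathit{Ver}.
\end{aligned}$$
Each axiom so far has at most six variables for $k=3$, and at most seven for $k=2$.

It remains to move a pointer across a cell of sort $\mathsf F$. For $x\in U_{\mathsf F}$ with first field $y$, we need two properties.

- **(I)** If an $\mathsf R_1$-cell has fields $(x,z)$ and an $\mathsf R_2$-cell has fields $(y,v)$, then $z=v$.
- **(II)** If an $\mathsf R_4$-cell has fields $(z,x)$ and an $\mathsf R_5$-cell has fields $(v,y)$, then $z=v$.

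**Two fields.** We use the seven-variable axioms
$$\begin{aligned}
\mathsf{pair}(t,x,z)\wedge\mathsf{pair}(x,y,u)\wedge\mathsf{pair}(t',y,v)\wedge t'\not\approx x&\Rightarrow z\approx v,&&(5)\\
\mathsf{pair}(t,z,x)\wedge\mathsf{pair}(x,y,u)\wedge\mathsf{pair}(t',v,y)&\Rightarrow z\approx v.&&(6)
\end{aligned}$$
The cells in (I) and (II) are pairs, because their second entries are allocated and labels are free. In (I), the $\mathsf R_2$-cell differs from $x$, because their second entries lie in the disjoint sets $U_{\mathsf A}$ and $U_{\mathsf T_0}$. So (5) and (6) imply (I) and (II).

**Three fields.** The second field of an $\mathsf O_j$-cell points to an unlabelled *check cell* that stores $x$, $y$ and $z$. Put $\mathsf{chk}(w,x,y,z):=w\hookrightarrow(x,y,z)\wedge z\notin\Lambda$. We use $\mathsf O_j(o,t,w)\Rightarrow\mathsf{alloc}(w)$ and the six-variable axioms
$$\begin{aligned}
\mathsf O_1(o,t,w)\wedge w\hookrightarrow(x,y,z)&\Rightarrow\mathsf R_1(t,x,z),&&(7)\\
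\mathsf{chk}(w,x,y,z)\wedge\mathsf F(x,u,v)&\Rightarrow y\approx u,&&(8)\\
\mathsf{chk}(w,x,y,z)\wedge\mathsf R_2(t,y,v)&\Rightarrow z\approx v,&&(9)\\
\mathsf O_2(o,t,w)\wedge w\hookrightarrow(y,x,z)&\Rightarrow\mathsf R_4(t,z,x),&&(10)\\
\mathsf{chk}(w,y,x,z)\wedge\mathsf F(x,u,v)&\Rightarrow y\approx u,&&(11)\\
\mathsf{chk}(w,y,x,z)\wedge\mathsf R_5(t,v,y)&\Rightarrow z\approx v.&&(12)
\end{aligned}$$
By Lemma 6, the $\mathsf R_1$-cell in (I) is the first field of an $\mathsf O_1$-cell. By (7), the associated check cell has first entry $x$ and third entry $z\in U_{\mathsf A}$, which is not a label. Its second entry is $y$ by (8), and then (9) gives (I). In the same way, (10)–(12) give (II).

**From a model to a tiling.** By Lemma 6, $f$ is a permutation of $U_{\mathsf A}$, and the $\mathsf R_0$-cells form the graph of a permutation $g$. Let $b=g(a)$. Each cell named below exists and is unique, again by Lemma 6.

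- The $\mathsf R_1$-cell with second field $b$ has fields $(a',b)$, by (1).
- The $\mathsf R_2$-cell with first field $a''$ has fields $(a'',b)$, by (I).
- The $\mathsf R_3$-cell with second field $b$ has fields $(f(a),b)$, by (2).
- The $\mathsf R_4$-cell with first field $f(a)$ has fields $(f(a),b')$, by (3).
- The $\mathsf R_5$-cell with second field $b''$ has fields $(f(a),b'')$, by (II).
- The $\mathsf R_0$-cell with first field $f(a)$ has fields $(f(a),f(b))$, by (4).

Thus $gf=fg$, and the tiling constraints yield a tiling of a torus.

**From a tiling to a model.** Take one copy of the tiled torus for each sort, and a free location for each label. Let $f,g$ be the two unit shifts, and label $U_{\mathsf A}$ by the tiling. The $\mathsf R_i$-cells have the contents in the table. The field $\mathsf B\to\mathsf A$ applies $f$, and all remaining fields with a target preserve the index. The common axioms then hold.

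For $k=2$, only $\mathsf R_1$-cells are pairs whose first entry is a pair, and only $\mathsf R_4$-cells are pairs whose second entry is a pair. A location of sort $\mathsf B$ is the first entry of exactly one $\mathsf F$-cell and one $\mathsf R_2$-cell, and of no other pair. It is the second entry of a single pair, which has sort $\mathsf R_5$. Hence (5) and (6) hold.

For $k=3$, give the $\mathsf O_1$-cell and the $\mathsf O_2$-cell of index $a$ new check cells with contents $(a',a'',b)$ and $(b'',b',f(a))$, respectively. By the sorts of their entries, the premises of (8) and (9) match only the first kind, and those of (11) and (12) match only the second. Hence (7)–(12) hold.

In both cases, any number of isolated locations may be added. ∎

We can now assemble the classification.

**Theorem 5.** *Let $k\ge2$ and $n\ge0$. Satisfiability for $\mathrm{BSR}(k,n)$ is:*

1. *PSPACE-complete if $n\le\max(k,4)$;*
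2. *NEXPTIME-hard if $n>\max(k,4)$;*
3. *undecidable if $n>\max(k,4)$ and $(k,n)\notin\{(2,5),(2,6),(3,5),(4,5)\}$.*

*Moreover, for each $k\ge3$, satisfiability is undecidable for the sentences that have exactly one occurrence of a points-to atom made of $k+1$ distinct universal variables.*

*Proof.* Item 1 combines Theorems 1 and 2. Items 2 and 3 follow from Theorems 3 and 4, respectively, by Lemma 5. For the last claim, apply Lemma 5 to the sentences of $\mathrm{BSR}(2,7)$ from Theorem 4. Apart from the atom in the added axiom, every points-to atom then contains the constant $c$ or belongs to an $\mathsf{alloc}$ formula, where it repeats a single term. ∎

## 4 Conclusions and Future Work

The PSPACE bound stated in [11] holds for all tame sentences and for all sentences with at most $\max(k,4)$ universal variables. For $k\ge2$, it fails with one more variable unless PSPACE = NEXPTIME. For $k\ge5$, that one variable already makes the problem undecidable.

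We have not settled the decidability of $\mathrm{BSR}(2,5)$, $\mathrm{BSR}(2,6)$, $\mathrm{BSR}(3,5)$ and $\mathrm{BSR}(4,5)$; for these we prove only NEXPTIME-hardness. Another question is whether polynomial width in Lemma 4 can be replaced by polynomial size. That would give the four-variable class a small set of candidate instances for counterexample-guided instantiation in the style of [11].
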